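# Sharp dwell-time conditions for all-time approximation of oscillator flows by recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the recurrent architecture of Aguiar, Das and Johansson, which approximates flows of control systems on bounded time intervals, can do so for all time. Our test system is a rotationally symmetric planar oscillator whose frequency is a function of $d$ inputs. For one smooth such oscillator, every tanh, LSTM or GRU model, of any size and with any decoder, has worst-case error at least that of the zero predictor. We then determine how rarely the input must switch. Let the activation be bounded, continuous, nonconstant and piecewise affine, and let the input be held for prescribed nondecreasing dwell times $\ell_i$. For $r>d$, all frequency maps of Hölder–Zygmund smoothness $r$ admit approximation uniformly in time, from initial states away from the equilibrium, if and only if $\sum_i \ell_i^{1-r/d}<\infty$. For the same activations we settle the case $r\le d$, and show that logarithmic dwell times are necessary and sufficient for a quadratic frequency map. Networks have real weights and use exact arithmetic.

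## I. Introduction

Recurrent neural networks (RNNs) approximate very general control systems over bounded time intervals. Aguiar, Das and Johansson [1] proved this for an architecture in which an encoder, a discrete-time RNN and a decoder together represent a continuous-time flow. They left open when the approximation can be made uniform over all $t\ge0$.

For continuous-time RNNs, Hanson and Raginsky [2] showed that incremental stability is sufficient. Oscillators, on which the architecture of [1] was tested, lack this property, because a phase shift is never forgotten. Ságodi and Park [3] approximate autonomous Morse–Smale systems for all time, outside a small set of initial states, and treat limit cycles by matching their periods exactly. Without such matching, Li and Matzakos [4] obtain an error bound that grows linearly in time. A controlled oscillator has a continuum of periods to match, and its input can keep moving between them.

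A separate line of work concerns fixed networks that run for a long time. Siegelmann and Sontag [5] showed that one real weight can supply an infinite sequence of instructions. Abadie, Hutter and Bölcskei [6] showed that each continuous function on an interval is the uniform limit of the outputs of one ReLU RNN; see also [7]. This suggests a remedy for phase drift. While the input is held, the network can refine its estimate of the frequency and correct its phase. The question is how long the input must be held.

We make two contributions. The first is a counterexample: for the input class of [1] and all standard recurrent cells, all-time approximation fails for a smooth oscillator, although trajectories on its limit cycle stay at constant distance under any common input. The second is an exact dwell-time criterion for this family of oscillators, for bounded piecewise affine activations and switching times known in advance. To our knowledge, no necessary and sufficient condition of this kind was previously known.

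The main obstruction is not visible to metric entropy. Up to time $T$, the flow under *all* inputs is determined by the frequency map to accuracy of order $1/T$, which takes only $O(T^{d/r})$ bits. We show instead that, from every hidden state, the network merges two short input sequences that produce different phases. An adversary can then add up these differences. The proof combines the Borsuk–Ulam theorem, used for approximation lower bounds in [8], with sign-pattern counting in the manner of [9].

Sections II and III fix the setting, and Section IV states the results. Section V develops the lower bound and Section VI the construction. Section VII combines them, Section VIII treats an explicit example, and Section IX concludes.

## II. Preliminaries

### A. Notation

We write $\Omega=[0,1]^d$, $y_+=\max\{y,0\}$ and $\operatorname{sat}(y)=\min\{y_+,1\}$. The distance from $y\in\mathbb R$ to the nearest integer is $\langle y\rangle$. We identify $\mathbb R^2$ with $\mathbb C$. Positive constants $c,C$ may change from line to line.

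For $r>0$, the Hölder–Zygmund class $\Lambda^r$ consists of the continuous $\nu:\Omega\to\mathbb R$ with the following property. For some $C$, on every axis-parallel subcube of side $\delta$, the function $\nu$ is within $C\delta^r$ of a polynomial of degree at most $\lfloor r\rfloor$. This is the Hölder class for noninteger $r$, and it contains $C^r(\Omega)$ for integer $r$.

### B. Piecewise affine maps and networks

A map is *CPA* if it is continuous and piecewise affine with finitely many polyhedral pieces. A CPA map on a compact polyhedron, connected or not, extends by triangulation to a CPA map on the whole space. We use two further facts.

**(F1)** Every CPA map on $\mathbb R^N$ is computed exactly by a ReLU network with $\lceil\log_2(N+1)\rceil$ hidden layers, and hence with any larger number [10].

**(F2)** If $\sigma$ is bounded, continuous and nonconstant, networks with one hidden layer and activation $\sigma$ are dense in the continuous functions on any compact set [11].

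### C. Counting patterns

**(F3)** Given $S$ polynomials of degree at most $D$ on $\mathbb R^a\times\mathbb R^b$, one can partition $\mathbb R^a$ into at most $(2SD)^C$ parts, with $C=C(a,b)$, so that the set of sign vectors attained on $\{w\}\times\mathbb R^b$ depends only on the part containing $w$. This follows from cylindrical algebraic decomposition [12, Ch. 11].

**(F4)** Fix a family of subsets of $\mathbb R^a$ definable in an o-minimal expansion of the real field. Any $N$ of its members determine at most $CN^C$ membership patterns [13, Ch. 5]. The real field with the exponential function is o-minimal [14].

## III. Problem Formulation

### A. Class of inputs

We take the control period as the unit of time, so that $u(t)=\omega_k\in\Omega$ for $k\le t<k+1$.

A *schedule* is a nondecreasing sequence $\ell=(\ell_i)_{i\ge0}$ of positive integers. Put $t_i=\ell_0+\dots+\ell_{i-1}$, and let $\mathbb U_\ell$ be the set of inputs that are constant on each *segment* $[t_i,t_{i+1})$. The schedule $\ell_i\equiv1$ gives the zero-order hold inputs of [1]. The model may depend on the schedule.

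### B. The architecture

A model consists of an encoder $\beta$, a recurrent map $h$ with $n$ hidden states, and a decoder $\gamma$. It computes

$$
\begin{aligned}
z_0&=\beta(x),\qquad z_{k+1}=h(1,z_k,\omega_k),\\
\hat\varphi(k+\tau,x,u)&=\gamma\big((1-\tau)z_k+\tau h(\tau,z_k,\omega_k)\big),\qquad 0\le\tau<1.
\end{aligned}\tag{1}
$$

In the class $\mathcal H$ of [1],

$$h(\tau,z,\omega)=\sigma(Az+B\omega+b+\tau b'),$$

with $\sigma$ applied coordinatewise, and $\beta,\gamma$ are affine maps or networks with one hidden layer.

We call $g=h(1,\cdot,\cdot)$ the *cell*. A *definable family* of cells is a family of continuous maps $g_w$, with finitely many real parameters $w$, such that $(w,z,\omega)\mapsto g_w(z,\omega)$ is definable in an o-minimal expansion of the real field. The tanh, logistic, LSTM and GRU cells of any given size form such families. For an LSTM, $z$ includes the memory cells.

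### C. The oscillator

For a continuous frequency map $\nu$, consider

$$\dot\xi=(1-|\xi|^2)\,\xi+2\pi\mathrm i\,\nu(u)\,\xi,\qquad \xi\in\mathbb C.\tag{2}$$

Its flow is

$$\varphi(t,x,u)=\frac{x\,\mathrm e^{2\pi\mathrm i\theta_u(t)}}{\sqrt{|x|^2+(1-|x|^2)\mathrm e^{-2t}}},\qquad \theta_u(t)=\int_0^t\nu(u(s))\,\mathrm ds.\tag{3}$$

Let $f$ denote the right-hand side of (2) and $u_\omega$ the constant input with value $\omega$. The function

$$\Psi(\tau,x,\omega)=x+\int_0^1f\big(\varphi(s\tau,x,u_\omega),\omega\big)\,\mathrm ds$$

is continuous and locally Lipschitz in $x$, and satisfies

$$\varphi(\tau,x,u_\omega)=(1-\tau)x+\tau\Psi(\tau,x,\omega).\tag{4}$$

Thus [1, Theorem 1] applies to (2) on every bounded time interval.

**Definition 1.** The oscillator is *trackable* on $\mathbb U_\ell$ if, for every compact $K_x\subset\mathbb C\setminus\{0\}$ and every $\varepsilon>0$, some $\hat\varphi\in\mathcal H$ satisfies

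$$|\varphi(t,x,u)-\hat\varphi(t,x,u)|<\varepsilon\qquad\text{for all }t\ge0,\ x\in K_x,\ u\in\mathbb U_\ell.$$

A model *loses the phase* on $\mathbb U_\ell$ if

$$\sup_{t\ge0,\ u\in\mathbb U_\ell}|\varphi(t,1,u)-\hat\varphi(t,1,u)|\ge1.$$

Since $|\varphi(t,1,u)|=1$, a model that loses the phase is no better in the worst case than $\hat\varphi\equiv0$.

## IV. Statement of the Main Results

**Theorem 1.** *Fix countably many definable families of cells, for instance all tanh, LSTM and GRU cells. There is a $C^\infty$ frequency map $\nu\ge1$ such that every model with one of these cells, and with arbitrary maps $\beta,\gamma$, loses the phase on $\mathbb U_\ell$ for every bounded schedule $\ell$.*

**Theorem 2.** *Let $\sigma$ be bounded, nonconstant and CPA, and let $r>0$. Consider the condition*

$$r\ge d\quad\text{and}\quad\sum_{i\ge0}\frac{\ell_i}{\ell_{i+K}^{\,r/d}}<\infty\ \text{ for some integer }K\ge1.\tag{5}$$

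*(a) If (5) holds, the oscillator is trackable on $\mathbb U_\ell$ for every $\nu\in\Lambda^r$. The maps $\beta,\gamma$ can be taken affine, with $\gamma\circ\beta=\mathrm{id}$.*

*(b) There is one $\nu\in\Lambda^r$, $\nu\ge1$, such that every model in $\mathcal H$ loses the phase on $\mathbb U_\ell$ whenever (5) fails. For $r\ge d$ this holds with arbitrary maps $\beta,\gamma$.*

For $r>d$, condition (5) is equivalent to

$$\sum_i\ell_i^{\,1-r/d}<\infty.\tag{6}$$

Indeed, (6) implies (5) by monotonicity. Conversely, the terms of the two series are comparable when $\ell_{i+K}\le2\ell_i$. At most $K$ of the other indices have $\ell_i$ in any one interval $[2^m,2^{m+1})$, so their contribution to (6) is finite.

For example, dwell times $\ell_i\asymp i^\alpha$ suffice exactly when $\alpha>d/(r-d)$. The critical number of switches up to time $t$ is therefore of order $t^{1-d/r}$. For $r=d$, the schedule $\ell_i=2^i$ fails, while $\ell_i=i!$ succeeds with $K=2$.

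The frequency maps in these lower bounds are obtained by a random construction. The next one is explicit.

**Theorem 3.** *Let $\sigma$ be as in Theorem 2, $d=1$ and $\nu(u)=1+u^2$. If $\liminf_i\ell_i/\log i>0$, the oscillator is trackable on $\mathbb U_\ell$. Otherwise every model in $\mathcal H$ loses the phase, even with arbitrary maps $\beta,\gamma$.*

## V. Inputs That a Network Cannot Distinguish

### A. Accumulation of phase errors

Consider a cell with $n$ states and positive integers $L=(L_0\le\dots\le L_n)$. For $p=(p_0,\dots,p_n)\in\Omega^{n+1}$, let $E_{L,z}(p)\in\mathbb R^n$ be the state reached from $z$ by applying $p_0$ for $L_0$ steps, then $p_1$ for $L_1$ steps, and so on. The true phase advances by

$$\Theta_L(p)=\sum_{l=0}^nL_l\,\nu(p_l).$$

**Definition 2.** The cell has *gap* $\eta$ at $L$ if for every $z\in\mathbb R^n$ there are $p,p'$ with

$$E_{L,z}(p)=E_{L,z}(p'),\qquad\langle\Theta_L(p)-\Theta_L(p')\rangle\ge\eta.$$

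**Lemma 1.** *Suppose a cell has gap $\eta_i$ at $(\ell_i,\dots,\ell_{i+n})$ for each $i$, and $\sum_i\eta_i=\infty$. Then every model with this cell loses the phase on $\mathbb U_\ell$.*

*Proof.* Choose a residue $i_0$ modulo $n+1$ along which the series diverges. Apply the zero input up to time $t_{i_0}$, and divide the remaining segments into consecutive windows of $n+1$ segments.

In each window in turn, choose $p,p'$ as in Definition 2 for the current hidden state. Both choices lead to the same state at the start of the next window. After exchanging $p$ and $p'$ if necessary, their phase difference is congruent modulo $1$ to a number in $[\eta_i,1/2]$, where $i$ is the first index of the window. Let $S_q$ be the sum of the first $q$ of these numbers, and take $N$ with $S_N\ge1$.

For $0\le q\le N$, use $p$ in the first $q$ windows and $p'$ in the others. At the end of window $N$, all these inputs give the same hidden state, and hence the same prediction $y$. The true states are $\xi_q=\xi_0\mathrm e^{2\pi\mathrm iS_q}$. They travel round the unit circle in steps of at most half a turn, so they meet every closed half-circle. Thus $\operatorname{Re}(\bar y\xi_q)\le0$ for some $q$, which gives $|\xi_q-y|\ge1$. ∎

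### B. A random frequency map

Fix a smooth $\psi$ with compact support in $(0,1)^d$, with $0\le\psi\le1$ and value $1$ at the centre. Let $\mathcal D_j$ be the set of closed dyadic subcubes of $\Omega$ of side $2^{-j}$, and let $\psi_Q$ be $\psi$ rescaled to $Q$. With independent fair bits $\zeta_Q\in\{0,1\}$, set

$$\nu=1+\sum_{j\ge1}a_j\sum_{Q\in\mathcal D_j}\zeta_Q\psi_Q.\tag{7}$$

If $a_j=2^{-j^2}$, then $\nu\in C^\infty$.

If $a_j=2^{-jr}$, then $\nu\in\Lambda^r$. To see this on a cube of side $\delta$, discard the levels with $2^{-j}\le\delta$ and replace the others by Taylor polynomials of degree $\lfloor r\rfloor$. The error is at most

$$\sum_{2^{-j}\le\delta}2^{-jr}+C\sum_{2^{-j}>\delta}2^{-jr}(2^j\delta)^{\lfloor r\rfloor+1}\le C\delta^r.$$

**Lemma 2.** *Let $\nu$ be given by (7).*

*(i) Let $\sigma$ be CPA and $a_j=2^{-jr}$ with $r\ge d$. Almost surely, for each $n$ there is $c_n>0$ such that every cell with activation $\sigma$ and $n$ states has gap $c_nL_0L_n^{-r/d}$ at every $L$.*

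*(ii) Let $a_j=2^{-j^2}$, and fix a definable family of cells and a vector $L$. Almost surely, the cells of the family have a common positive gap at $L$.*

*Proof.* Fix the family $g_w$. In case (i) it consists of all cells with $n$ states, and $w$ lists the weights. Fix $L$ and a level $j$ with

$$L_n\le2^{jd},\qquad L_na_j\le1/2.\tag{8}$$

Constants below do not depend on $j$ or on the bits. In case (i) they do not depend on $L$ either.

*Step 1: Collisions.* Select $M=\lfloor2^{jd}/(n+1)\rfloor$ disjoint groups of $n+1$ cubes from $\mathcal D_j$. For each cube, let $\lambda_Q:[-1,1]\to Q$ be an affine path from a corner to the centre. Let $\Sigma$ be the boundary of $[-1,1]^{n+1}$. If $Q_0,\dots,Q_n$ is the $m$-th group, define for $v\in\Sigma$

$$p^m(v)=\big(\lambda_{Q_0}(v_0),\dots,\lambda_{Q_n}(v_n)\big),\qquad D_m(v)=\Theta_L(p^m(v))-\Theta_L(p^m(-v)).$$

The map $E_{L,z}\circ p^m$ is continuous from the $n$-sphere $\Sigma$ to $\mathbb R^n$. By the Borsuk–Ulam theorem, for every $(w,z)$ and $m$ there is $v\in\Sigma$ with

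$$E_{L,z}(p^m(v))=E_{L,z}(p^m(-v)).\tag{9}$$

*Step 2: Patterns.* All amplitudes satisfy $a_j\le2^{-j}$, so $\nu$ is Hölder continuous of exponent $1/2$ with a constant independent of the bits. By (8), we can therefore cover $\Sigma$ by at most $2^{Cj^2}$ fixed boxes $V\subset\Sigma$, on each of which every $D_m$ varies by at most $a_j/4$.

The *pattern* of $(w,z)$ is the set of pairs $(m,V)$ such that (9) has a solution in $V$. Patterns do not depend on $\nu$. Let $\Pi$ be their number.

*Step 3: A union bound.* Fix a pattern. For each $m$, choose a box $V$ with $(m,V)$ in the pattern, and a point $v^m\in V$. Condition on the bits of all levels other than $j$. Then $D_m(v^m)$ depends only on the bits of the $m$-th group, so these $M$ variables are independent.

Some coordinate $v^m_l$ equals $\pm1$. Flipping $\zeta_{Q_l}$ then changes $D_m(v^m)$ by exactly $L_la_j$ in absolute value, and this number lies in $[L_0a_j,1/2]$. Hence

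$$\langle D_m(v^m)\rangle\ge L_0a_j/2$$

with probability at least $1/2$. Except with probability at most $2^{-M}$, this holds for some $m$. For that $m$, every $(w,z)$ with the given pattern has a solution $v$ of (9) in the chosen box, and $\langle D_m(v)\rangle\ge L_0a_j/4$.

Consequently, outside an event of probability at most $\Pi2^{-M}$, all cells in the family have gap $L_0a_j/4$ at $L$.

*Step 4: Counting in case (ii).* For fixed $L$, the sets

$$\{(w,z):\text{(9) has a solution in }V\}$$

belong to one definable family, indexed by the box and by the endpoints of the paths. By (F4), $\Pi\le2^{Cj^2}$. Condition (8) holds for large $j$, and $\Pi2^{-M}\to0$. This proves (ii).

*Step 5: Counting in case (i).* Each side of (9) involves at most $n(n+1)L_n$ evaluations of $\sigma$. Once an affine piece is assigned to each evaluation, all arguments of $\sigma$ and the final state are polynomials of degree at most $CL_n$ in $(w,z,v)$. There are at most $2^{CL_n}$ assignments.

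For each $m$ and all assignments, list the differences between arguments and breakpoints of $\sigma$, and the coordinate differences between the two sides of (9). Add the affine functions defining the boxes. The signs of these polynomials decide whether $v\in V$ and whether (9) holds. There are at most $2^{C(L_n+j^2)}$ of them, in a fixed number of variables. Thus (F3) gives

$$\Pi\le2^{C(L_n+j^2)}.$$

Now consider all $L$ with $L_n\le c2^{jd}$, where $c\le1/2$ is small. They satisfy (8) because $r\ge d$, and there are at most $2^{jd(n+1)}$ of them. For large $j$, the total probability of their exceptional events is at most

$$2^{\,jd(n+1)+C(c2^{jd}+j^2)-M}\le2^{-M/2}.$$

By the Borel–Cantelli lemma, almost surely none of these events occurs from some random level $j_0$ on.

Given any $L$, take the least $j\ge j_0$ with $L_n\le c2^{jd}$. Then $2^{jd}\le\max\{2^{j_0d},2^d/c\}\,L_n$, so the gap $L_0a_j/4$ is at least $c_nL_0L_n^{-r/d}$ for some $c_n>0$. Intersecting over $n$ proves (i). ∎

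## VI. Networks That Correct Their Phase

In this section $\sigma$ is bounded, nonconstant and CPA. We fix a schedule $\ell$ and a compact set $K_x\subset\mathbb C\setminus\{0\}$.

### A. From programs to networks

A *program* is a recursion $s_{k+1}=F_k(s_k,\omega_k)$ on finitely many real registers, with $s_0$ affine in $x$. The $F_k$ are drawn from a finite set of CPA maps, in any order that is independent of $x$ and $u$. The registers must stay in a fixed box for all $x\in K_x$ and $u\in\mathbb U_\ell$.

This separation of discrete control from piecewise affine arithmetic follows [5], [6]. We need a simulation without slowdown, because the network has to keep pace with the flow.

**Lemma 3.** *Suppose that for every $\delta>0$ there are a program and a continuous map $\Gamma$ with*

$$|\Gamma(s_k)-\varphi(k,x,u)|\le\delta\qquad\text{for all }k\ge0,\ x\in K_x,\ u\in\mathbb U_\ell.$$

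*Then for every $\varepsilon>0$, some $\hat\varphi\in\mathcal H$ has error less than $\varepsilon$ on $[0,\infty)\times K_x\times\mathbb U_\ell$, with $\beta,\gamma$ affine and $\gamma\circ\beta=\mathrm{id}$.*

*Proof.* *Step 1: A single update map.* Number the maps of the program $1,\dots,J$, and let $m_k$ be the number of $F_k$. Add the register

$$c_k=\sum_{i\ge0}2m_{k+i}(2J+2)^{-i-1}\in[0,1].$$

Then $(2J+2)c_k=2m_k+c_{k+1}\in[2m_k,2m_k+1]$. These intervals are disjoint for different values of $m_k$, so the update of $(s_k,c_k)$ extends to a single CPA map $F$. From now on $s_k\in\mathbb R^{d_s}$ includes $c_k$.

*Step 2: One layer per time step.* Choose an integer $D\ge\log_2(2d_s+Dd+2)$. Up to a constant shift, a ReLU RNN can maintain

$$v_k=\big(s_0,\,(D-k)_+,\,\omega_{k-1},\dots,\omega_{k-D}\big),$$

where inputs with negative index are zero.

Define a CPA map $P(o,v)$ as follows. First clip $o\in\mathbb R^{d_s}$ to the register box. If the counter in $v$ is zero, apply $F$ to $o$ a total of $D$ times, using the stored inputs in order. If the counter is $D-k>0$, apply $F$ to $s_0$ a total of $k$ times, using the last $k$ inputs. These rules concern disjoint compact polyhedra, so they have a common CPA extension.

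By (F1), $P$ is a ReLU network with $D$ hidden layers. Place all its layers in the recurrent state, initialised at zero. At each step, let each layer read the previous value of the layer below. The first layer reads $(o_k,v_k)$, where $o_k$ is the affine output of the last layer.

Then $o_{k+D}=P(o_k,v_k)$. For $k<D$ we have $P(o_k,v_k)=s_k$ by definition. For $k\ge D$, induction gives $o_k=s_{k-D}$, and again $P(o_k,v_k)=s_k$. In particular, all units remain bounded.

*Step 3: Changing the activation.* Being bounded, $\sigma$ is constant to the left of its first breakpoint $b_0$. Hence there is $\kappa\ne0$ such that, on any bounded range of $y$ and for small enough $\eta>0$,

$$\sigma(b_0+\eta y)=\sigma(b_0)+\kappa\eta\,y_+.$$

An affine change of coordinates thus turns the ReLU RNN into an RNN with activation $\sigma$. Its state $y_k$ is bounded, $y_0$ is affine in $x$, and $\Gamma(s_k)=\tilde\Gamma(y_k)$ for a continuous $\tilde\Gamma$.

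*Step 4: Intermediate times.* We use $\Psi$ as in [1]. The states $x_k=\varphi(k,x,u)$ lie in a compact set. Take $\delta$ small and apply (F2) to $\Psi(\tau,\tilde\Gamma(y),\omega)$. This gives a network $G(\tau,y,\omega)=W\sigma(\cdots)+w_0$ with

$$|G(\tau,y_k,\omega_k)-\Psi(\tau,x_k,\omega_k)|<\varepsilon\qquad\text{for all }k\ge0,\ \tau\in[0,1].$$

Append the hidden units $y'$ of $G$ to the state, together with two units $y''$ having zero weights and biases. Set

$$\gamma(y,y',y'')=Wy'+w_0+y''-\sigma(0)\mathbf 1,\qquad\beta(x)=\big(y_0,\,0,\,x-w_0+\sigma(0)\mathbf 1\big).$$

Then $\gamma\circ\beta=\mathrm{id}$ and $\gamma(h(\tau,z_k,\omega_k))=G(\tau,y_k,\omega_k)$. Since $\Psi(1,x_k,\omega_k)=x_{k+1}$, we also have $|\gamma(z_k)-x_k|<\varepsilon$ for every $k$. As $\gamma$ is affine, comparing (1) with (4) completes the proof. ∎

### B. Evaluating the frequency

We say that $\nu$ is *evaluated at rate* $\rho$ if there are a finite set of CPA maps, called instructions, and a fixed register box with the following property. For each $N\ge1$, some sequence of at most $N$ instructions takes $(p,0,\dots,0)$ to a state whose last register is within $\rho(N)$ of $\nu(p)$, without leaving the box. The same sequence must work for all $p$.

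The next lemma uses Yarotsky's squaring construction [15] and quantised local polynomials as in [16]. Related running-time bounds are studied in [6], [7], and we claim no novelty for the rates. We give a proof because we need bounded registers and no logarithmic loss.

**Lemma 4.** *(i) A polynomial on a box is evaluated at rate $C2^{-cN}$.*

*(ii) Every $\nu\in\Lambda^r$ is evaluated at rate $CN^{-r/d}$.*

*Proof.* (i) Let $T(y)=2\min\{y,1-y\}$. On $[0,1]$ one has $y^2=y-\sum_{k\ge1}w_k$, where $w_k=4^{-k}T^{\circ k}(y)$ [15]. The pair $(w_k,4^{-k})$ is updated by the single CPA map

$$(w,m)\mapsto\big(\tfrac12\min\{w,m-w\},\,m/4\big).$$

Squaring with error $4^{-k}$ thus takes $O(k)$ instructions. By rescaling and polarisation, a fixed polynomial needs a fixed number of squarings. Intermediate results are clipped to their exact ranges.

(ii) *Step 1: A finite dictionary.* Put $q_j=2^{-\lfloor jr\rfloor}$ and $\chi(y)=\prod_{l=1}^d(1-|y_l|)_+$. For $k\in\{0,\dots,2^j\}^d$, rounding the coefficients of a local approximation gives a polynomial $P_{j,k}$ of degree at most $\lfloor r\rfloor$, with coefficients in $q_j\mathbb Z$, such that

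$$|\nu(p)-P_{j,k}(2^jp-k)|\le Cq_j\qquad\text{if }p\in\Omega,\ \|2^jp-k\|_\infty\le1.\tag{10}$$

The translates of $\chi$ form a partition of unity. Hence $\nu_j(p)=\sum_k(\chi P_{j,k})(2^jp-k)$ is within $Cq_j$ of $\nu$.

On $\Omega$ we have $\chi(2^{j-1}p-k')=\sum_k\chi(k/2-k')\chi(2^jp-k)$. Therefore

$$\nu_j(p)-\nu_{j-1}(p)=q_j\sum_k(\chi R_{j,k})(2^jp-k),\tag{11}$$

where

$$R_{j,k}(y)=\frac1{q_j}\sum_{k'}\chi(k/2-k')\Big[P_{j,k}(y)-P_{j-1,k'}\Big(\frac{y+k-2k'}2\Big)\Big].$$

For $j=0$ we set $\nu_{-1}=0$ and $R_{0,k}=P_{0,k}$.

Only terms with $\|k-2k'\|_\infty\le1$ contribute to $R_{j,k}$. By (10), $|R_{j,k}|\le C$ on at least one unit cube with a vertex at the origin, so its coefficients are bounded. They also belong to $2^{-d-\lfloor r\rfloor}\mathbb Z$. Hence only finitely many different polynomials $R_{j,k}$ occur.

*Step 2: Large numbers in bounded registers.* Let $\iota:\mathbb R\to(-1,1)$ be odd and affine between consecutive integers, with $\iota(m)=1-2^{-m}$ for integers $m\ge0$. The maps $\iota(y)\mapsto\iota(y\pm1)$ are CPA with three pieces. The value of $y$ clipped to $[-2,2]$ is also a CPA function of $\iota(y)$.

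If $0\le y\le Y$ with $Y$ an integer, then

$$\iota(2y)=\sum_{m=0}^{Y-1}4^{-m}\Big[\tfrac12\operatorname{sat}(2(y-m))+\tfrac14\operatorname{sat}(2(y-m)-1)\Big].$$

Unit shifts and Horner's rule thus produce $\iota(2y)$ from $\iota(y)$ in $O(Y)$ instructions. Starting from $\iota(p_l)=p_l/2$, we obtain all $\iota(2^jp_l)$ in $O(2^j)$ instructions.

*Step 3: Scanning a level.* Split the sum in (11) according to the $4^d$ residue classes of $k$ modulo $4$. For each class, traverse the grid by unit steps and return to the origin, maintaining $\iota(y_l)$ for $y=2^jp-k$. This takes $O(2^{jd})$ instructions.

On the first visit to each $k$ in the class, put $\kappa=\operatorname{sat}(2-\|y\|_\infty)$ and add the following to three groups of initially empty registers:

- the coefficients of $R_{j,k}$, multiplied by $\kappa$;
- the coordinates $y_l$, clipped to $[-\kappa,\kappa]$;
- the numbers $\min\{\kappa,(1-|y_l|)_+\}$.

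By Steps 1 and 2, these operations form a finite set of CPA instructions. They add zero unless $\|y\|_\infty<2$, which happens for at most one $k$ in the class.

Denote the final contents by $R$, $\bar y$ and $(\chi_l)$. The sum in (11) over this class equals $R(\bar y)\prod_l\chi_l$. Indeed, the data are copied exactly if $\|y\|_\infty\le1$ for some $k$ in the class, and otherwise both quantities vanish. This expression is a fixed polynomial in bounded registers.

*Step 4: Cost.* Fix $J\ge1$. For each $j\le J$ and each class, evaluate this polynomial with error $q_J$ using (i). Multiply by $q_j$ through repeated halving, add the result to the output, and clear the work registers. The total cost is

$$O\Big(\sum_{j\le J}(2^{jd}+J)\Big)=O(2^{Jd}).$$

Since $\sum_jq_j<\infty$, the output remains bounded and its final error is $O(q_J)$. Choosing $2^{Jd}$ of order $N$ proves (ii). ∎

### C. Tracking the phase

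The network keeps a provisional phase for each recent segment. Before discarding an input value, it replaces that phase by a more accurate one.

**Lemma 5.** *Suppose $\nu$ is evaluated at a nonincreasing rate $\rho(N)\le C/N$, and*

$$\sum_i\ell_i\,\rho(\mu\ell_{i+K})<\infty$$

*for some positive integers $\mu,K$. Then the oscillator is trackable on $\mathbb U_\ell$, with $\beta,\gamma$ affine and $\gamma\circ\beta=\mathrm{id}$.*

*Proof.* Fix $\delta>0$. By increasing $\mu$, and using dominated convergence for the series, we may assume

$$\rho(\mu N)\le\frac{\delta}{2N}\quad(N\ge1),\qquad\sum_i\ell_i\,\rho(\mu\ell_{i+K})\le\delta.\tag{12}$$

A program may execute any fixed number of instructions per time step, since their compositions again form a finite set of CPA maps.

We store a phase in $\mathbb R/\mathbb Z$ as a point on the boundary of a square, parameterised at constant speed. Adding a bounded real number to a phase, and adding two phases, are CPA operations on compact polyhedra. Let $p_i$ be the input value on segment $i$.

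*Provisional phases.* Number the steps of segment $i$ by $m=1,\dots,\ell_i$. Using $\mu$ instructions per step, compute an estimate $f_0$ of $\nu(p_i)$ in step $1$. For $j\ge1$, compute an estimate $f_j$ during the steps $2^{j-1}<m\le2^j$. By (12),

$$|f_j-\nu(p_i)|\le\delta2^{-j}.$$

Starting from zero, add $f_0$ to a phase register in steps $1$ and $2$. For $j\ge1$, add $2f_j-f_{j-1}$ in each step $2^j<m\le2^{j+1}$. Stop when the segment ends.

By induction, the sum of the first $2^{j+1}$ increments is $2^{j+1}f_j$, which is within $2\delta$ of $2^{j+1}\nu(p_i)$. The error is zero at $m=0$ and affine in $m$ between these times. Hence it never exceeds $2\delta$.

*Final phases.* Keep $p_i$ and its provisional phase until the end of segment $i+K$. This needs $K+1$ storage slots, used cyclically.

During segment $i+K$, use separate registers to compute an estimate $\bar f_i$ of $\nu(p_i)$ with $\mu\ell_{i+K}$ instructions. Then form the phase $\ell_i\bar f_i$ by $\ell_i$ additions. Since $\ell_i\le\ell_{i+K}$, it suffices to execute $\mu+1$ of these instructions per step. In the last step of that segment, add $\ell_i\bar f_i$ to a permanent phase register and clear the slot of segment $i$.

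*Total error.* The order of all these operations depends only on $\nu$, $\delta$ and the schedule, and all registers are bounded. At every integer time $k$, the sum $\hat\theta_k$ of the permanent and provisional phases satisfies

$$\langle\hat\theta_k-\theta_u(k)\rangle\le2\delta(K+1)+\sum_i\ell_i\,\rho(\mu\ell_{i+K})\le(2K+3)\delta.$$

Let the program also keep $x$ and $\mathrm e^{-2k}$. Formula (3), with $\hat\theta_k$ in place of $\theta_u(k)$, is a continuous function of $x\in K_x$, the clock value in $[0,1]$, and the stored phases. Extend it to a continuous map $\Gamma$ by Tietze's theorem. Its error is at most $C\delta$, with $C$ independent of $\delta$, so Lemma 3 applies. ∎

## VII. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take (7) with $a_j=2^{-j^2}$. There are countably many families and vectors $L$, so some realisation satisfies Lemma 2(ii) for all of them. A bounded schedule is eventually constant. The gaps in Lemma 1 can therefore be taken equal to one positive number for all large $i$, and their sum diverges. ∎

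*Proof of Theorem 2.* Part (a) follows from Lemmas 4(ii) and 5.

For (b), take (7) with $a_j=2^{-jr}$. Suppose first that $r\ge d$, and fix a realisation satisfying Lemma 2(i). If (5) fails, then $\sum_i\ell_i\ell_{i+n}^{-r/d}=\infty$ for every $n$. Lemma 1 then applies to every cell.

For $r<d$, constant inputs and a standard covering argument suffice (compare [6]). Fix $N$, and consider the models in $\mathcal H$ whose widths and weight magnitudes are at most $N$. Since $\sigma$ is bounded and Lipschitz, the output from $x=1$ at time $T\ge1$ is a $C^T$-Lipschitz function of the weights, uniformly in the input. Hence at most $2^{CT}$ fixed models approximate all these outputs to within $1/N$.

Let $T=2^{jr}/2$ with $j$ large, and condition on the bits outside level $j$. For $Q\in\mathcal D_j$, apply the constant input equal to the centre of $Q$. The true state at time $T$ depends only on $\zeta_Q$, and its two possible values are antipodal on the unit circle. A fixed model therefore has error less than $1$ for all $Q$ with probability at most $2^{-2^{jd}}$.

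It follows that the probability that some model under consideration has worst-case error below $1-1/N$ on constant inputs is at most $2^{C2^{jr}-2^{jd}}$. This tends to zero as $j\to\infty$. Taking all $N$ proves the claim, since every $\mathbb U_\ell$ contains the constant inputs. ∎

## VIII. An Explicit Example

For $\nu(u)=1+u^2$, system (2) has a polynomial right-hand side, and convexity replaces the random construction.

*Proof of Theorem 3.* Suppose $\ell_i\ge c\log i$ for large $i$. By Lemma 4(i), $\nu$ is evaluated at an exponential rate $\rho$. Then $\sum_i\ell_i\,\rho(\mu\ell_{i+1})<\infty$ for large $\mu$, and Lemma 5 applies.

For the converse, fix a cell with $n$ states. For any $L$ and $z$, the map $E_{L,z}:[0,1]^{n+1}\to\mathbb R^n$ is affine on each region of an arrangement of at most $2^{CL_n}$ hyperplanes. This follows by assigning pieces of $\sigma$ as in Step 5 of Lemma 2.

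The $\delta$-neighbourhood of a hyperplane meets the cube in volume at most $C\delta$. Hence the cube contains a closed ball of radius $\delta=2^{-C_1L_n}$ on which $E_{L,z}$ is affine, with $C_1\ge1$ independent of $L$ and $z$. An affine map from $\mathbb R^{n+1}$ to $\mathbb R^n$ is constant in some direction. Thus $E_{L,z}$ is constant on a diameter $\{p+sv:|s|\le\delta\}$ of this ball, where $v$ is a Euclidean unit vector. Moreover,

$$\Theta_L(p+\delta v)+\Theta_L(p-\delta v)-2\Theta_L(p)=2\delta^2\sum_lL_lv_l^2\ge2\delta^2.$$

By continuity, $\Theta_L$ takes two values exactly $\delta^2\le1/4$ apart on the diameter. The cell therefore has gap $2^{-2C_1L_n}$ at $L$.

If $\liminf_i\ell_i/\log i=0$, monotonicity gives

$$\sum_{i\le m}2^{-2C_1\ell_i}\ge m\,2^{-2C_1\ell_m},$$

which is unbounded in $m$. Lemma 1 completes the proof. ∎

## IX. Conclusions

For standard recurrent cells, the bounded horizon in [1] cannot be removed, even for a smooth oscillator that never amplifies phase errors. For bounded piecewise affine activations and the oscillators (2), we have found exactly which prescribed nondecreasing schedules restore all-time approximation over each Hölder–Zygmund class. The series (5) reflects the same constraint in both directions: a network can postpone work on only a bounded number of past input values, and the errors made on discarding them must be summable.

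The lower bounds concern worst-case inputs. The construction relies on exact real arithmetic and is not a training method. It remains open whether some growing schedule suffices for tanh networks, whether the switching times must be known in advance, and what the criterion is for oscillators without rotational symmetry, such as the FitzHugh–Nagumo system used in [1].

## References

[1] M. Aguiar, A. Das and K. H. Johansson, "Universal approximation of flows of control systems by recurrent neural networks," arXiv:2304.00352, 2023.

[2] J. Hanson and M. Raginsky, "Universal simulation of stable dynamical systems by recurrent neural nets," in *Learning for Dynamics and Control*, 2020.

[3] Á. Ságodi and I. M. Park, "Universal approximation theorems for dynamical systems with infinite-time horizon guarantees," preprint, 2026.

[4] Z. Li and N. M. Matzakos, "Long-time trajectory approximation via SA-NODEs: Model predictive and Floquet strategies," arXiv:2608.10738, 2026.

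[5] H. T. Siegelmann and E. D. Sontag, "Analog computation via neural networks," *Theoretical Computer Science*, vol. 131, 1994.

[6] V. Abadie, C. Hutter and H. Bölcskei, "Recurrent neural networks approximate continuous functions," arXiv:2606.20325, 2026.

[7] "Optimal all-time approximation and width separation in fixed ReLU recurrences," arXiv:2612.30035, 2026.

[8] R. A. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, 1989.

[9] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[10] R. Arora, A. Basu, P. Mianjy and A. Mukherjee, "Understanding deep neural networks with rectified linear units," in *International Conference on Learning Representations*, 2018.

[11] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, vol. 4, 1991.

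[12] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[13] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[14] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, vol. 9, 1996.

[15] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[16] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, vol. 14, 1959.
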